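# Minimax Rates for Sparse and Outlier-Robust Support Vector Classification of Two Gaussian Classes

Claude

*Autonomous unpublished manuscript*

The capped asymmetric elastic net support vector machine (CaENSVM) of Qi and Yang aims at sparseness, resampling stability, and robustness to outliers at the same time. We determine, up to absolute constants, how far these goals can be combined for the classes $N(\pm\mu,I_p)$ with $\|\mu\|=1$ and $p\ge2$. We consider all linear classifiers that are unchanged when samples outside a set of at most $k$ support vectors are deleted. Suppose that an adversary corrupts $m$ of the $n$ samples, that $p+m\le n$, and that $k\ge(p+m)\sqrt{\ln(e+n)}$. With $\varepsilon=\sqrt{p/n}+m/n$, the minimax excess classification error has order
$$\varepsilon^2+\frac{d^2}{k^2\ln(e+d/(k\varepsilon))}.$$
Here $d=p+m$ for deterministic classifiers, and $d=p$ for randomized classifiers whose coins are hidden from the adversary. For small $\varepsilon$, a deterministic classifier therefore needs order $\min\{n,\sqrt{np}+m\sqrt{n/p}\}$ support vectors to reach the optimal rate, and this many suffice. The lower bound covers the global CaENSVM minimizer under every tuning. The classifiers attaining it are not defined by a margin loss and are not computationally efficient.

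## 1. Introduction

The support vector machine (SVM) [1] is determined by a subset of the training set, in the sense that the other samples can be deleted without changing it. Many modifications of its loss have been proposed. Huang et al. [2] used the pinball loss to reduce the variation under resampling, at the cost of sparseness. Wu and Liu [3] truncated the hinge loss to resist outliers. Shen et al. [4] truncated the other side of the pinball loss to recover sparseness. Qi and Yang [5] combined these devices in the CaENSVM, whose loss is capped at the same height on both sides.

The equal caps have a useful consequence. Every capped sample, whether it is an outlier or lies far on the correct side, can be deleted without changing the global minimizer (Proposition 1). Thus the CaENSVM keeps the deletion property of the SVM although it is nonconvex. We ask how sparse, stable, and robust any classifier with this property can be.

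Earlier work treats parts of this question. Steinwart [6] proved asymptotic lower bounds on the fraction of support vectors of convex kernel machines, and Collobert et al. [7] obtained sparser machines from a nonconvex loss. The deletion property is known as stable sample compression [8, 9] or preference [10]. Those papers turn a small support set into a generalization bound, whereas we ask how large the set must be.

The closest rates are due to Ullah et al. [11]. For convex Lipschitz problems in dimension $p$ and algorithms with total variation stability $k/n$, they proved an excess empirical risk bound of order $\min\{1/\sqrt k,\sqrt p/k\}$ and a general lower bound of order $1/k$. These bounds concern a different problem, involve no outliers, and differ by a power of $p$. Chakraborty et al. [12] studied minimax estimation under other stability constraints. Without a sparseness constraint, the squared error rate $p/n+m^2/n^2$ for a contaminated Gaussian mean is classical; see [13].

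The main contributions, all for two spherical Gaussian classes, are as follows:

(i) We prove a lower bound for every classifier with the deletion property and $k\ge d$ support vectors (Theorem 1). It includes the global CaENSVM minimizer.

(ii) We construct classifiers that match this bound, including its logarithm, whenever $k\ge d\sqrt{\ln(e+n)}$ (Theorem 2).

(iii) For small $\varepsilon$, we find the price of outliers in support vectors (Corollary 1). For a deterministic classifier, the first $p$ outliers are free, and each further one costs order $\sqrt{n/p}$ support vectors until the total reaches order $n$. With hidden coins, this cost disappears.

Section 2 fixes the setting and Section 3 describes the new classifier. Section 4 proves the two bounds. Section 5 compares them with the CaENSVM, and Section 6 concludes.

## 2. Background

As in [5], classifiers have the form $\operatorname{sign}(w^Tx)$, so a sample $(x,y)$ enters through $z=yx\in\mathbb R^p$. A dataset is a finite multiset of such points. The letters $c$ and $C$ denote positive absolute constants that may change between lines. We write $\bar\Phi$ for the standard normal upper tail and $P_\nu=N(\nu,I_p)$.

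### 2.1. SVM with Capped Asymmetric Elastic Net Loss

For $\theta,\tau\in[0,1]$ and $s>0$, the loss of [5] is
$$l(t)=\begin{cases}\min\{s,\ \theta t^2/2+(1-\theta)t\},&t\ge0,\\ \min\{s,\ \tau(\theta t^2/2-(1-\theta)t)\},&t<0.\end{cases}$$
The CaENSVM minimizes
$$F_S(v)=\tfrac12\|v\|^2+\lambda\sum_{z\in S}l(1-v^Tz).\tag{1}$$
The weight $\lambda>0$ may be tuned to $n$, but it is held fixed when points are deleted or added. Let $v(S)$ be the lexicographically smallest global minimizer. Throughout, the direction of the zero vector is a fixed unit vector.

### 2.2. Support Vector Rules

**Definition 1.** A *support vector rule* assigns to each dataset $S$, in a Borel manner, a unit vector $w(S)$ and a support set $\kappa(S)\subseteq S$ such that
$$\kappa(S)\subseteq S'\subseteq S\quad\Longrightarrow\quad w(S')=w(S).\tag{2}$$
It has *size* $k$ if $|\kappa(S)|\le k$ for all $S$. A *randomized rule* of size $k$ is a rule of size $k$ selected by coins independent of the data, with all maps jointly measurable.

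Sparseness thus refers to the samples that must be retained. It does not refer to the number of terms in an expansion of $w$, which never needs to exceed $p$.

**Proposition 1.** *Let $w(S)$ be the direction of $v(S)$, and let $\kappa(S)$ consist of the points with $l(1-v(S)^Tz)<s$. This is a support vector rule, and*
$$|\kappa(S)|\ge\Big(1-\frac{1-\theta/2}{s}\Big)|S|.\tag{3}$$

*Proof.* Let $\kappa(S)\subseteq S'\subseteq S$. For all $v$,
$$F_{S'}(v)\ge F_S(v)-\lambda s|S\setminus S'|,$$
with equality at $v(S)$. Hence $v(S)$ minimizes $F_{S'}$, and every minimizer of $F_{S'}$ minimizes $F_S$. This gives $v(S')=v(S)$. Inequality (3) follows from
$$\lambda s(|S|-|\kappa(S)|)\le F_S(v(S))\le F_S(0)\le\lambda(1-\theta/2)|S|.\qquad\square$$

### 2.3. Resampling Stability and Outliers

Let $y$ be a uniform sign and, given $y$, let $x\sim N(y\mu,I_p)$ with $\|\mu\|=1$. Then $z\sim P_\mu$, and the Bayes rule has normal vector $\mu$. Since $1-w^T\mu=\|w-\mu\|^2/2$ for a unit vector $w$, its excess classification error satisfies
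$$0.12\|w-\mu\|^2\le\bar\Phi(w^T\mu)-\bar\Phi(1)\le0.2\|w-\mu\|^2.$$

An *$m$-corruption* of $S$ is obtained by deleting at most $m$ points and adding at most $m$ arbitrary points. This includes flipping $m$ labels. The risk of a rule is
$$R=\sup_{\|\mu\|=1}\ \mathbb E_{S\sim P_\mu^n}\ \sup_{\tilde S}\ \mathbb E_{\rm coins}\|w(\tilde S)-\mu\|^2,\tag{4}$$
where $\tilde S$ ranges over the $m$-corruptions of $S$. The inner supremum is universally measurable. The adversary sees the clean data but does not see the coins, if there are any.

The risk controls resampling stability, because two independent clean runs satisfy $\mathbb E\|w-w'\|^2\le2R$. Conversely, an orthogonally equivariant rule has $\mathbb Ew=\alpha\mu$ on clean data. If $\alpha\ge0$, then $\mathbb E\|w-w'\|^2=2(1-\alpha^2)\ge2(1-\alpha)$, and the right side is $R$ for $m=0$.

From now on, $p\ge2$ and $p+m\le n$. We put
$$\varepsilon=\sqrt{\frac pn}+\frac mn,\qquad d=\begin{cases}p+m,&\text{deterministic rules},\\p,&\text{randomized rules},\end{cases}\qquad\Lambda=\ln\Big(e+\frac d{k\varepsilon}\Big).\tag{5}$$

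## 3. Window-Based Support Vector Classifier

### 3.1. The Window Model

The classifier refines an estimate $a$ of $\mu$ in stages. At each stage it scans a fixed list of thinned halfspaces, called windows, and stops at the first one containing enough samples. Halfspaces facing $\mu$ are slightly heavier, so their windows tend to fill first. Deleting samples cannot fill an earlier window, which gives (2).

Stopping at the first success in a shared list is the correlated sampling device of [14]. The selection behaves like the exponential mechanism [15], which Hopkins et al. [16] used to find update directions in private mean estimation. Here the selection must also be certified by few samples and withstand outliers placed with knowledge of the list.

Assume $k\ge d\sqrt\Lambda$. For a large absolute constant $K$, set
$$\gamma=K(d/k+\varepsilon),\qquad r=\max\{2,\sqrt\Lambda\},\qquad\delta_j=0.9^j.$$
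If $\gamma>1$, the rule outputs a fixed vector with empty support. Otherwise, let $J$ be the largest integer with $r\delta_J\ge\gamma$. For $0\le j<J$, define
$$r_j=\min\{r,2/\delta_j\},\qquad\gamma_j=r_j\delta_j\in[\gamma,2],\qquad q_j=\bar\Phi(r_j),$$
$$h_j=\Big\lceil\frac{1200(d+J-j)}{\gamma_j}\Big\rceil,\qquad\pi_j=\frac{e^{-8}h_j}{nq_j}.\tag{6}$$

**Lemma 1.** *Suppose that $k\ge d\sqrt\Lambda$ and $\gamma\le1$. With constants independent of $K\ge1$,*
$$\sum_{j<J}h_j\le\frac{C\sqrt K\,d}{\gamma},\qquad nq_j\gamma\ge cK(p+m),\qquad nq_j\gamma_j^2\ge cK(p+J-j).\tag{7}$$
*In particular, for large $K$ we have $\sum_jh_j\le k$, $nq_j\ge e^7h_j$, and $\pi_j\le1/2$.*

*Proof.* We have $r\le2\sqrt\Lambda$. Hence $rd/k\le2$ and $r\varepsilon\le2\varepsilon\sqrt{\ln(e+1/\varepsilon)}\le C$, so $r\gamma\le CK$. It follows that $J\le10\ln(CK/\gamma^2)$, and therefore
$$(1+J)^2\le C\sqrt K/\gamma.\tag{8}$$
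Since $1/\gamma_j\le1/2+0.9^{J-j}/\gamma$, we get $\sum_jh_j\le Cd((1+J)^2+1/\gamma)$. This proves the first inequality.

Next, $q_j\ge\bar\Phi(r)\ge e^{-r^2}\ge e^{-4-\Lambda}$ and $e^\Lambda\le e\gamma/(K\varepsilon)$. Thus
$$nq_j\gamma\ge e^{-5}Kn\varepsilon\ge e^{-5}K(p+m).$$
Multiplying the first of these bounds by $\gamma\ge K\varepsilon$ gives $nq_j\gamma^2\ge e^{-5}K^2p$. By (8),
$$(\gamma_j/\gamma)^2\ge\min\{0.81^{-(J-j)},4/\gamma^2\}\ge c(1+J-j)/\sqrt K,$$
which proves the third inequality. The last assertions follow from (7) and $\gamma\ge Kd/k$. □

Let $V$ be a maximal $1/2$-separated subset of the unit sphere. Let $A_j$ be a maximal $(\delta_j/100)$-separated subset of $\mathbb R^p$, with $0\in A_0$. By volume comparison, $|V|\le5^p$, and a ball of radius $\delta_j$ contains at most $201^p$ points of $A_j$.

Fix a finite $n^{-2}$-net $\mathcal N$ of the unit sphere and put $\eta=1/(20n^4|\mathcal N|)$. Partition $\mathbb R^p$ into *cells* by cutting the first coordinate into intervals of length $\eta$. For $a\in A_j$ and $u\in V$, let
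$$H_j(a,u)=\{z:u^T(z-a)>r_j\}.$$
For every $(j,a,t,u)$ with $t=1,2,\ldots$, mark each cell with probability $\pi_j$, all marks being independent. The *window* $W_j(a,t,u)$ is the part of $H_j(a,u)$ covered by the corresponding marked cells. The *count* of a set $W$ on a dataset $S$ is the number of cells meeting $S\cap W$. An $m$-corruption changes each count by at most $m$.

### 3.2. First-Window Algorithm

> **Require:** a dataset $S$ and the marks.
> **Ensure:** $w(S)$ and $\kappa(S)$.
>
> Set $a_0=0$ and $\kappa=\emptyset$.
>
> **for** $j=0,\ldots,J-1$ **do**
> 1. Order the windows $W_j(a_j,t,u)$ first by $t$ and then by a fixed order on $V$.
> 2. Find the first window with count at least $h_j$, and call its direction $u_j$. Add to $\kappa$ a set of $h_j$ samples from distinct cells of this window. If there is no such window, set $u_j=0$.
> 3. Let $a_{j+1}$ be a point of $A_{j+1}$ nearest to $a_j+\delta_ju_j/3$.
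>
> **end for**
>
> **return** the direction of $a_J$ and the set $\kappa$.

**Algorithm 1:** The window rule. Remaining choices are made lexicographically.

**Proposition 2.** *For every choice of the marks, Algorithm 1 is a support vector rule of size $k$.*

*Proof.* The size bound is in Lemma 1. Let $\kappa(S)\subseteq S'\subseteq S$, and suppose that both runs reach the same $a_j$. The window selected on $S$ still has count at least $h_j$ on $S'$, and no count has increased. Hence both runs select the same window, or both select none. Induction proves (2). □

The randomized rule uses the marks as its coins. The deterministic rule uses one fixed choice of marks, whose existence is shown in the proof of Theorem 2.

## 4. Properties of Support Vector Rules

### 4.1. Lower Bound

Property (2) can be used in two directions. Datasets from different distributions can be thinned to a common subset, which yields the term $p/k$. This is an analogue of the packing argument in differential privacy [17]. They can also be embedded in a common superset, whose missing support vectors are then supplied as outliers. This yields the term $m/k$.

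We use one prior throughout. Let $(\mu,u)$ be a uniformly random orthonormal pair, let $0<\delta\le1$, and put
$$\nu=\mu-\delta u.\tag{9}$$

**Lemma 2.** *If $\hat w$ is conditionally independent of $\mu$ given $\nu$, then $\operatorname{Prob}(\|\hat w-\mu\|\le\delta/4)\le2^{1-p}$.*

*Proof.* Given $\nu$, orthogonal invariance makes $\mu$ uniform on $\{\mu:\|\mu\|=1,\ \mu^T\nu=1\}$. This is a $(p-2)$-dimensional sphere of radius $\delta/\sqrt{1+\delta^2}>\delta/2$. For $p=2$, a ball of radius $\delta/4$ contains at most one of its two points.

For $p\ge3$, such a ball cuts out a cap of angular radius $\vartheta\le\pi/6$. The cap has no more area than a hemisphere with the same base. Its probability is therefore at most $\frac12(\sin\vartheta)^{p-2}\le2^{1-p}$. □

Both uses of (2) require a bounded likelihood ratio, which Gaussian shifts do not have. The next lemma modifies the Gaussian tails and shows that the modification is either undetectable or can be made by the adversary. It uses the second moment method [18] and a Hermite calculation as in [19].

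**Lemma 3.** *Let $k\ge d$, $\rho=d/(4000k)$, and $\delta=c_0\rho/\sqrt\Lambda$, where $c_0>0$ is a small absolute constant. There are distributions $Q=Q_{\mu,u}$ with*
$$1-\rho\le dQ/dP_\nu\le1+\rho\tag{10}$$
*and the following property. A dataset $S$ with law $Q^n$ given $(\mu,u)$ can be coupled to a dataset $S^\circ$ with law $P_\mu^n$ given $\mu$ so that, with probability at least $0.95$, they differ by at most $m/2$ replacements. If $m\le p$, they are equal with probability at least $0.95$.*

*Proof.* Under $P_\nu$, the variable $t=u^T(z-\nu)$ is standard normal, and $dP_\mu/dP_\nu=L=e^{\delta t-\delta^2/2}$. Expectations and norms in this paragraph are taken under $P_\nu$. Put $\psi=(L-1)\mathbf 1\{|t|>4\sqrt\Lambda\}$. Hölder's inequality gives
$$\|\psi\|_4\le\|L-1\|_8\operatorname{Prob}(|t|>4\sqrt\Lambda)^{1/8}\le C\delta e^{-\Lambda}.$$
Define
$$f=L-\psi+\mathbb E\psi+\frac{\mathbb E[t\psi]}{\mathbb E|t|}\operatorname{sign}(t).$$
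Then $\mathbb Ef=1$ and $\mathbb E[tf]=\delta$. Also $|L-\psi-1|\le Cc_0\rho$ everywhere, and the two correction terms are at most $C\delta$ in absolute value. For small $c_0$, therefore, $dQ=f\,dP_\nu$ is a distribution satisfying (10).

Let $\chi^2$ be the chi-square divergence of $Q$ from $P_\mu$. Then
$$\chi^2=\mathbb E_{P_\nu}\frac{(f-L)^2}{L}\le\|f-L\|_4^2\,\|1/L\|_2\le C\delta^2e^{-2\Lambda}.$$
Decreasing $c_0$ and using $e^\Lambda\ge d/(k\varepsilon)$, we obtain
$$\chi\le\rho e^{-\Lambda}\le\varepsilon/4000.\tag{11}$$

Suppose first that $m/n>\sqrt{p/n}$. By (11), the total variation distance between $Q$ and $P_\mu$ is at most $m/(2000n)$. Couple the samples one at a time. The expected number of differences is at most $m/2000$, so Markov's inequality proves the claim.

Now suppose that $m/n\le\sqrt{p/n}$, which includes the case $m\le p$. Then $n\chi^2\le p/2000^2$. Write $dQ/dP_\mu=1+g(u^T(z-\mu))$, where $g$ does not depend on $(\mu,u)$. The two moment identities for $f$ show that the Hermite coefficients $\hat g_0$ and $\hat g_1$ vanish. For unit vectors $u,u'$, it follows that
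$$\mathbb E_{P_\mu}\big[g(u^T(z-\mu))\,g(u'^T(z-\mu))\big]=\sum_{i\ge2}\hat g_i^2(u^Tu')^i\le\chi^2(u^Tu')^2.$$
Let $u,u'$ be independent uniform unit vectors in $\mu^\perp$. The likelihood ratio of $\mathbb E_uQ_{\mu,u}^n$ to $P_\mu^n$ has second moment at most
$$\mathbb E\exp\big(n\chi^2(u^Tu')^2\big)\le\Big(1-\frac{2n\chi^2}{p-1}\Big)^{-1/2}\le1.001.$$
The first inequality follows from Jensen's inequality on replacing $u$ by a Gaussian vector in $\mu^\perp$ with covariance $I/(p-1)$. The two laws are thus within total variation distance $0.05$, and a maximal coupling completes the proof. □

**Theorem 1** (lower bound). *Let $p\ge2$, $p+m\le n$, and let $k\ge d$ be real, with the notation (5). Every rule of size $k$ satisfies*
$$R\ge c\Big(\varepsilon^2+\frac{d^2}{k^2\Lambda}\Big).\tag{12}$$
*For a deterministic rule, the size condition can be weakened to*
$$\mathbb E_{S\sim P_\nu^N}|\kappa(S)|\le k\quad\text{for all }\|\nu\|\le2\text{ and }n\le N\le2n.\tag{13}$$

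*Proof.* In each step we choose $\delta$, use the prior (9), and derive a contradiction from $R\le\delta^2/320$. Call an output *accurate* if it is within $\delta/4$ of $\mu$. Let $S^\circ$ have law $P_\mu^n$ given $\mu$. By (4) and Markov's inequality, any dataset $S'$ generated jointly with $S^\circ$, independently of the coins, satisfies
$$\operatorname{Prob}(S'\text{ is an }m\text{-corruption of }S^\circ\text{ and }w(S')\text{ is inaccurate})\le0.05.\tag{14}$$
For a deterministic rule, the same inequality shows that all $m$-corruptions of $S^\circ$ give accurate outputs with probability at least $0.95$.

*Step 1: the classical term.* Take $\delta^2=p/(4n)$. The output is accurate with probability at least $0.95$ when the data have law $P_\mu^n$. By Lemma 2, this probability is at most $2^{1-p}$ when they have law $P_\nu^n$. The data processing inequality for relative entropy gives
$$p/8=n\delta^2/2\ge0.95(p-1)\ln2-0.2,$$
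which is false for $p\ge2$.

If $m\ge1$, also take $\delta=m/(10n)$. Datasets from $P_\mu^n$ and $P_\nu^n$ can be coupled with at most $n\delta/2=m/20$ expected differences. By (14), the output on the latter is accurate with probability at least $0.9$, contradicting Lemma 2. Together, these two cases give $R\ge c\varepsilon^2$.

In the remaining steps, take $\rho,\delta,Q,S,S^\circ$ from Lemma 3 and write $f=dQ/dP_\nu$. A contradiction then gives the second term of (12).

*Step 2: a common subset.* Suppose that the rule is randomized, or that it is deterministic and $m\le p$. In both cases $\rho k\le p/2000$. By Lemma 3 and (14),
$$\operatorname{Prob}(w(S)\text{ is accurate and }|\kappa(S)|\le20k)\ge0.85.$$
Under (13), we use here that $S=S^\circ$ with probability at least $0.95$, and apply Markov's inequality to $|\kappa(S^\circ)|$.

Keep each $z\in S$ independently with probability $(1-\rho)/f(z)\in[1-2\rho,1]$, and call the result $S^-$. Given $(\mu,u)$, it consists of a $\operatorname{Bin}(n,1-\rho)$ number of independent points from $P_\nu$. Its law depends only on $\nu$.

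Given everything before the thinning, all support vectors survive with probability at least $(1-2\rho)^{|\kappa(S)|}\ge e^{-3\rho|\kappa(S)|}$. In that event, $w(S^-)=w(S)$ by (2). Therefore
$$\operatorname{Prob}(w(S^-)\text{ is accurate})\ge0.85e^{-60\rho k}\ge0.85e^{-0.03p}>2^{1-p},$$
contradicting Lemma 2.

*Step 3: a common superset.* Suppose that the rule is deterministic and $m>p$. Then $\rho k\le m/2000$. By Lemma 3, the following event has probability at least $0.9$:
$$\text{every dataset obtained by adding at most }m/2\text{ points to }S\text{ gives an accurate output}.\tag{15}$$
This event depends only on $(\mu,S)$, so we may generate $S$ in another way. Given $(\mu,u)$, draw $z_1,z_2,\ldots$ independently from $P_\nu$. Accept each with probability $f(z_i)/(1+\rho)\ge1-2\rho$, and let $S$ be the first $n$ accepted points. Then $S$ has law $Q^n$.

Put $N=n+\lfloor40\rho n\rfloor\le2n$ and $S^+=\{z_1,\ldots,z_N\}$. The law of $S^+$ depends only on $\nu$. The expected number of rejections in $S^+$ is $N\rho/(1+\rho)\le2\rho n$. By Markov's inequality, $S\subseteq S^+$ with probability at least $0.95$.

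A point of $\kappa(S^+)\setminus S$ was either rejected or has index greater than $n$. The points of $S^+$ are exchangeable and almost surely distinct, so
$$\mathbb E|\kappa(S^+)\setminus S|\le2\rho k+\frac{N-n}{N}k\le42\rho k\le0.021m.$$
Hence $|\kappa(S^+)\setminus S|\le m/2$ with probability at least $0.95$.

With probability at least $0.8$, these two events and (15) all hold. Property (2) then gives $w(S^+)=w(S\cup\kappa(S^+))$, and this output is accurate by (15). Since $0.8>2^{1-p}$, this contradicts Lemma 2. □

### 4.2. Upper Bound

Assume $\gamma\le1$ and fix $\mu$. Call a pair $(a,u)\in A_j\times V$ *relevant* if $\|a-\mu\|\le\delta_j$. There are at most $1005^p\le e^{7p}$ relevant pairs. Let $N(a,u)$ be the count of $H_j(a,u)$ on a dataset. Call the dataset *regular at stage $j$* if every relevant pair satisfies
$$\Big|\ln\frac{N(a,u)}{nP_\mu(H_j(a,u))}\Big|\le\frac{\gamma_j}{64}.\tag{16}$$

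**Lemma 4.** *Let $S$ be regular at stage $j$, and put $b=d-p$. There is an event of probability at least $1-e^{-(J-j)}$, depending only on the marks of cells meeting $S$, on which the following holds. For every $b$-corruption of $S$ and every $a_j\in A_j$ with $\|a_j-\mu\|\le\delta_j$, stage $j$ returns $a_{j+1}$ with $\|a_{j+1}-\mu\|\le\delta_{j+1}$.*

*Proof.* Write $\delta=\delta_j$, $h=h_j$, $\pi=\pi_j$, and $v=\mu-a_j$. Rounding to $A_{j+1}$ costs at most $0.009\delta$. If $\|v\|\le\delta/2$, every update ends within $(5/6+0.009)\delta<0.9\delta$ of $\mu$.

Suppose that $\delta/2<\|v\|\le\delta$. Call $u\in V$ *bad* if $u^Tv<\|v\|/2$. Any other direction in $V$ satisfies
$$\|v-\delta u/3\|^2\le\|v\|^2-\delta\|v\|/3+\delta^2/9\le7\delta^2/9.$$
Since $\sqrt{7/9}+0.009<0.9$, it is enough to show that a window is selected and that its direction is not bad.

Choose $u^*\in V$ with $v^Tu^*\ge7\|v\|/8$. We have $P_\mu(H_j(a_j,u))=\bar\Phi(r_j-u^Tv)$. On $[r_j-1,r_j+1]$, the derivative of $-\ln\bar\Phi$ lies between $r_j/2$ and $2r_j$. Thus all these probabilities lie in $[e^{-4}q_j,e^4q_j]$. The probability for $u^*$ exceeds that for a bad $u$ by a factor of at least $e^{3\gamma_j/32}$.

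Fix a bad $u$, and write $N=N(a_j,u)$ and $N^*=N(a_j,u^*)$. By (16), (6), and Lemma 1,
$$\ln\frac{N^*}{N}\ge\frac{\gamma_j}{16},\qquad N\ge7h,\qquad e^{-13}h\le\pi N\le\pi N^*\le\frac h{20}.\tag{17}$$
Also $h\ge2b$. The counts on $S$ of the windows with directions $u$ and $u^*$ are independent, with laws $\operatorname{Bin}(N,\pi)$ and $\operatorname{Bin}(N^*,\pi)$.

Let $B(M,i)=\operatorname{Prob}(\operatorname{Bin}(M,\pi)=i)$. For $M\in\{N,N^*\}$ and $i\le M$,
$$\frac{B(M,i+1)}{B(M,i)}=\frac{(M-i)\pi}{(i+1)(1-\pi)}.$$
By (17), this ratio is at most $1/5$ for $i\ge h-b$, and at least $e^{-15}$ for $i<h+b$. Consequently,
$$\operatorname{Prob}(\operatorname{Bin}(N,\pi)\ge h-b)\le2B(N,h-b),\qquad B(N^*,h+b)\ge e^{-30b}B(N^*,h-b).\tag{18}$$
Using $N^*-N\le N^*\ln(N^*/N)$, we also obtain
$$\frac{B(N,h-b)}{B(N^*,h-b)}\le\Big(\frac N{N^*}\Big)^{h-b}e^{2\pi(N^*-N)}\le\Big(\frac N{N^*}\Big)^{0.4h}\le e^{-h\gamma_j/40}.\tag{19}$$

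Let $t^*$ be the first $t$ for which $W_j(a_j,t,u^*)$ has count at least $h+b$ on $S$. It is almost surely finite, with $\mathbb Et^*\le1/B(N^*,h+b)$. By independence, (18), and (19), the probability that some $W_j(a_j,t,u)$ with $t\le t^*$ has count at least $h-b$ on $S$ is at most $2e^{30b-h\gamma_j/40}$. Summing over the relevant pairs gives at most
$$2\exp\big(7p+30b-30(d+J-j)\big)\le e^{-(J-j)}.$$

Outside these events, consider any $b$-corruption of $S$. The window $W_j(a_j,t^*,u^*)$ still has count at least $h$, while every bad window with $t\le t^*$ has count less than $h$. So a window is selected and its direction is not bad. □

*Remark 1.* The mean count of a window is kept at a constant fraction of its threshold. The upper bound on this mean in (17) lets (19) detect a relative difference in mass of order $1/h$. The lower bound ensures, through (18), that each outlier changes the odds by only a constant factor.

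**Theorem 2** (upper bound). *Let $p\ge2$, $p+m\le n$, and $k\ge d\sqrt\Lambda$, with the notation (5). In both the deterministic and the randomized case, there is a rule of size $k$ with*
$$R\le C\Big(\varepsilon^2+\frac{d^2}{k^2\Lambda}\Big).\tag{20}$$
*The condition on $k$ holds whenever $k\ge d\sqrt{\ln(e+n)}$.*

*Proof.* The last statement follows from $\Lambda\le\ln(e+1/\varepsilon)\le\ln(e+n)$ for $k\ge d$.

If $\gamma>1$, then $\varepsilon\ge1/(2K)$ or $d/k\ge1/(2K)$. In the second case, $\Lambda\le(k/d)^2\le4K^2$. In both cases, (20) follows from $R\le4$. Now assume $\gamma\le1$, use Algorithm 1, and fix $\mu$.

*Step 1: regularity.* Let $S\sim P_\mu^n$. Its points occupy distinct cells except with probability at most $n^2\eta$. Each relevant halfspace $H$ at stage $j$ has $P_\mu(H)\ge e^{-4}q_j$. By Chernoff's inequality, all the numbers $|S\cap H|$ have relative error at most $\gamma_j/200$, except with probability
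$$2e^{7p}\exp(-cnq_j\gamma_j^2)\le e^{-(J-j)}.$$
Here we used (7) with $K$ large. By (7) again, $m\le nP_\mu(H)\gamma_j/200$. Outside these exceptional events, every $m$-corruption of $S$ has counts with relative error at most $\gamma_j/100$, and is therefore regular at stage $j$.

*Step 2: accumulated error.* For a dataset $S_0$, let $j_0$ be the first stage at which $S_0$ is irregular or the event of Lemma 4 fails. Set $j_0=J$ if there is no such stage. On every $(d-p)$-corruption of $S_0$, induction from $\|a_0-\mu\|=1$ gives $\|a_{j_0}-\mu\|\le\delta_{j_0}$.

Stage $j$ moves the estimate by at most $0.35\delta_j$, so $\|a_J-\mu\|\le5\delta_{j_0}$. Normalization at most doubles this distance. Hence all these corruptions satisfy
$$\|w-\mu\|^2\le Y_\mu(S_0):=\min\{4,100\delta_{j_0}^2\}.\tag{21}$$
Step 1 and Lemma 4 give
$$\mathbb E_S\sup_{\tilde S}\mathbb E_{\rm marks}Y_\mu(\tilde S)\le4n^2\eta+200\delta_J^2\sum_{i\ge0}(0.81e)^{-i}\le C\Big(\varepsilon^2+\frac{d^2}{k^2\Lambda}\Big).\tag{22}$$
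The last inequality uses $\delta_J<\gamma/(0.9r)$ and $4n^2\eta\le1/n\le\varepsilon^2$. For $d=p$, apply (21) with $S_0=\tilde S$. This proves the randomized case.

*Step 3: fixing the marks.* Let $d=p+m$. Now (21) with $S_0=S$ covers all $m$-corruptions of $S$ at once. For fixed marks, the risk at $\mu$ is thus at most $X_\mu=\mathbb E_SY_\mu(S)$. The mean of $X_\mu$ over the marks is bounded by (22).

Let $S'$ be an independent copy of $S$. If $S$ and $S'$ meet no common cell, then $Y_\mu(S)$ and $Y_\mu(S')$ depend on disjoint sets of marks. Therefore
$$\operatorname{Var}(X_\mu)=\mathbb E_{S,S'}\operatorname{Cov}_{\rm marks}\big(Y_\mu(S),Y_\mu(S')\big)\le16n^2\eta.$$
Since $16n^4\eta|\mathcal N|<1$, Chebyshev's inequality gives a choice of marks with $X_\mu\le\mathbb EX_\mu+1/n$ for every $\mu\in\mathcal N$. Fix this choice.

Moving $\mu$ by at most $n^{-2}$ on the sphere changes the loss by at most $2n^{-2}$. It changes $P_\mu^n$ by at most $n^{-3/2}/2$ in total variation. The risk therefore changes by at most $4/n\le4\varepsilon^2$, which extends the bound from $\mathcal N$ to the whole sphere. □

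## 5. Comparison with the CaENSVM

We first read off the number of support vectors needed for the optimal rate.

**Corollary 1.** *Let $p\ge2$, $\varepsilon\le1/2$, and $k_*=d/\varepsilon$. Some rule of size $\lceil k_*\rceil$ has $R\le C\varepsilon^2$. For $1\le A\le1/\varepsilon$, every rule of size at most $k_*/A$ has*
$$R\ge c\,\varepsilon^2\frac{A^2}{\ln(e+A)}.$$

*Proof.* The assumptions imply $p+m\le n\varepsilon\le n$. For $k=\lceil k_*\rceil$, we have $\Lambda\le\ln(e+1)$ and $k\ge2d\ge d\sqrt\Lambda$, so Theorem 2 applies. For the second claim, apply Theorem 1 with $k=k_*/A\ge d$. □

**Table 1:** The order of $k_*$.

| Number of outliers | Optimal risk | Deterministic rules | Rules with hidden coins |
|---|---|---|---|
| $m\le p$ | $p/n$ | $\sqrt{np}$ | $\sqrt{np}$ |
| $p\le m\le\sqrt{np}$ | $p/n$ | $m\sqrt{n/p}$ | $\sqrt{np}$ |
| $m\ge\sqrt{np}$ | $m^2/n^2$ | $n$ | $np/m$ |

In particular, fix $p$ and a small positive fraction $m/n$ of outliers. As $n$ grows, $k_*$ is linear in $n$ for deterministic rules and stays bounded for rules with hidden coins.

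**Corollary 2.** *Let $p\ge2$ and $p+m\le n$. Consider the global CaENSVM minimizer with any parameters $\lambda,\theta,\tau,s$, which may depend on $n$, $p$, and $m$. Let $k\ge p+m$ bound its expected number of uncapped samples as in (13). Then (12) holds with $d=p+m$, and*
$$\sqrt R\ge c\,\frac mn\cdot\frac{n/k}{\sqrt{\ln(e+n/k)}}.\tag{23}$$
*If $m\ge\sqrt{np}$ and $R\le A\varepsilon^2$, then $k\ge c_An$, where $c_A>0$ depends only on $A$.*

*Proof.* Apply Proposition 1 and Theorem 1. Since $d\le n\varepsilon$, we have $\Lambda\le\ln(e+n/k)$, which gives (23). If $m\ge\sqrt{np}$, then $\varepsilon\le2m/n$, and (23) bounds $n/k$ in terms of $A$. □

*Remark 2.* The last factor in (23) is a lower bound on the error per unit of contamination. This is a finite-sample counterpart of the quantity that the influence function in [5] is meant to control. It diverges as $k/n\to0$. Narrowing the uncapped region until only a vanishing fraction of samples remains must therefore cost robustness.

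*Remark 3.* The experiments in [5] use $\theta\ge0.1$ and $s\ge1$. By (3), the global minimizer then leaves at least $n/20$ samples uncapped on every dataset of size $n$. For $m\le p$, Table 1 shows that a deterministic rule can attain the optimal rate with a support smaller by a factor of order $\sqrt{n/p}$, and that this factor is best possible. For $m\ge\sqrt{np}$ and small $\varepsilon$, only a constant factor can be saved at the optimal rate.

## 6. Conclusion

For two spherical Gaussian classes and $k\ge d\sqrt\Lambda$, we have determined the minimax risk of support vector rules, up to absolute constants, as a joint function of the sample size, the dimension, the number of outliers, and the number of support vectors. Resampling stability at the optimal rate needs only order $\sqrt{np}$ support vectors. Optimal deterministic resistance to many outliers needs a constant fraction of the sample.

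The results have several limitations. In the range $d\le k<d\sqrt\Lambda$, only the lower bound is proved. The statements about the CaENSVM concern its global minimizer, and a local solution returned by the DC algorithm need not satisfy (2). The window rule is an existence result: it scans exponentially many windows, and its deterministic marks come from a probabilistic argument. Whether an efficient algorithm, or the minimizer of some margin loss, attains the same rates is left open.

## Data Availability

No data were used in this theoretical study.
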